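# Which Norms Make Distributionally Robust Reinforcement Learning as Easy as Standard RL?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted, $sa$-rectangular robust Markov decision processes (RMDPs) whose uncertainty sets are balls of an arbitrary norm. A generative model is sampled equally often at every state-action pair. For total variation (TV), robust reinforcement learning (RL) is known to need no more samples than standard RL. We characterize all norms with this property, up to polylogarithmic factors.

Two numbers decide the matter: the distortion $\kappa$ of the norm relative to TV, and an index $D$ measuring the bias of one empirical Bellman update. Robust RL is as easy as standard RL at all radii, horizons and accuracies $\varepsilon\le1$ if and only if both are polylogarithmic in the number of states $S$. In that case the plug-in method also attains the faster rate known for TV.

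Our lower bounds apply to each individual norm and to all algorithms, without symmetry or smoothness. Up to logarithms, the worst-case overhead over standard RL equals the aspect ratio of the metric for Wasserstein balls. It is at least of order $S$ for every weighted $L_p$ norm with fixed $p>1$. The results also refute a previously claimed near-optimal bound for general $L_p$ norms.

## 1 Introduction

An RMDP evaluates a policy against the worst transition kernel near a nominal one [Iyengar, 2005, Nilim and El Ghaoui, 2005]. Let $H=1/(1-\gamma)$ be the effective horizon. Standard RL needs $\widetilde\Theta(H^3/\varepsilon^2)$ samples per state-action pair [Azar et al., 2013]. For TV balls of radius $\sigma$ bounded away from one, Shi et al. [2023] obtained the rate $\widetilde\Theta(H^2\min\{H,1/\sigma\}/\varepsilon^2)$. Robustness to TV perturbations therefore costs no extra samples and can save some.

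Clavier et al. [2024] asked whether this holds for general norms, and claimed a positive answer for smooth weighted $L_p$ norms. We show that the claim fails, and we answer the underlying question:

*For exactly which norms is robust RL as sample-efficient as standard RL?*

An answer requires a lower bound for each given norm. It must also cover algorithms that correct the bias of the empirical model, which leads to a second question:

*Can a better algorithm make robustness free when the plug-in method does not?*

Call the *price* of a norm the factor by which its sample complexity exceeds $H^3/\varepsilon^2$, in the worst case over radius, horizon and $\varepsilon\le1$, ignoring logarithms.

| Norm | Invariants | Price | Reference |
|---|---|---|---|
| TV | $\kappa=1$, $D\lesssim1$ | $1$ | Shi et al. [2023] |
| Any norm | $K=\max\{\kappa,D\}$ | between $K^{1/4}$ and $K^3$ | Theorem 4 |
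| Any absolute norm | $K=\max\{\kappa,D\}$ | between $K$ and $K^2$ | Theorem 4 |
| Wasserstein, weighted $L_1$ | $\kappa=$ aspect ratio, $D\lesssim1$ | $\kappa$ | Corollary 1 |
| Weighted $L_p$, fixed $p>1$ | $K\gtrsim S/\log S$ | at least $S$ | Corollary 1 |
| Any Hilbert norm | $\kappa\gtrsim\sqrt S$ | at least $S^{1/4}$ | Corollary 1 |

Table 1: The price of robustness, up to logarithms, for $sa$-rectangular sets and uniform sampling.

**Main contributions.**

- We answer the first question. The price is polylogarithmic exactly when $\kappa$ and $D$ are (Theorem 4). Neither condition implies the other.
- The answer to the second question is no. If any algorithm matches standard RL at all radii, horizons and accuracies, then the plug-in method attains the TV rate, up to logarithms.
- Every norm has a radius at which $H^4/\varepsilon^2$ samples per pair are necessary, for all $H\le\sqrt\kappa$ and all small $\varepsilon$ (Theorem 2).
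- The main new tool is a lower bound for estimating an arbitrary convex Lipschitz functional of a discrete distribution (Proposition 1). If the plug-in bias index is large, then at some accuracy every estimator needs almost as many samples as the plug-in bound prescribes.

## 2 Problem Formulation: Robust Markov Decision Processes

**Robust MDPs.** There are $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[1/2,1)$, and an unknown nominal kernel $P^0$. Let $\Delta$ be the simplex over the states, with vertices $e_s$. Fix a norm on $\mathbb R^S$, scaled so that
$$\max_{s,t}\|e_s-e_t\|=1 .$$
For a radius $\sigma\in(0,1]$, define
$$\mathcal U^\sigma(P)=\{Q\in\Delta:\|Q-P\|\le\sigma\},\qquad F^\sigma_V(P)=\min_{Q\in\mathcal U^\sigma(P)}QV .$$
We drop $\sigma$ when it is clear. The robust value $V^\pi$ is the smallest value of $\pi$ over kernels with rows in $\mathcal U(P^0_{s,a})$. The optimal value is attained by a deterministic policy and solves
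$$V^\star(s)=\max_a\{r(s,a)+\gamma F_{V^\star}(P^0_{s,a})\}.$$

**Sample complexity.** The learner receives $N$ independent samples from each $P^0_{s,a}$ and returns a stationary, possibly randomized policy $\widehat\pi$. Let $N^\star(\sigma,\gamma,\varepsilon)$ be the least $N$ for which some learner achieves $\|V^\star-V^{\widehat\pi}\|_\infty\le\varepsilon$ with probability at least $7/8$, for all $r$ and $P^0$.

**Notation.** Write $\mathrm{TV}(y)=\|y\|_1/2$ and $\mathrm{sp}(V)=\max V-\min V$, and put
$$B=\min\{H,1/\sigma\},\qquad L=\lceil\log_2S\rceil+6 .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

A norm is *absolute* if it depends only on the absolute values of the coordinates. All weighted $L_p$ norms are absolute. A norm is a *transport norm* if $\|P-Q\|$ is the 1-Wasserstein distance for some metric $d$ on the states.

## 3 The Plug-in Method and Two Invariants

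The plug-in method replaces each row of $P^0$ by its empirical distribution and returns a deterministic optimal policy of the resulting RMDP. Write $\widehat P_N$ for the empirical distribution of $N$ draws from $P$.

**Definition 1 (Distortion and bias index).** The distortion of the norm is
$$\kappa=\max_{P\ne Q\in\Delta}\frac{\mathrm{TV}(P-Q)}{\|P-Q\|}.$$
The bias index of a convex function $F:\Delta\to\mathbb R$ is
$$D(F)=\sup_{N\ge1,\;P\in\Delta}N\big(\mathbb EF(\widehat P_N)-F(P)\big)^2 .$$
Set $D_\sigma=\sup_{V\in[0,1]^S}D(F_V^\sigma)$ and $D=\sup_\sigma D_\sigma$.

Both $\kappa$ and $D$ depend only on the norm. We also use the least $\ell_\sigma\ge1$ such that
$$|F^\sigma_V(P)-F^\sigma_V(P')|\le\ell_\sigma\,\mathrm{sp}(V)\,\mathrm{TV}(P-P')\quad\text{for all }V,P,P',$$
and put $\ell=\sup_\sigma\ell_\sigma$. Lemma 1 shows that $\ell_\sigma\le\min\{\kappa,1/\sigma\}$, and that $\ell=1$ for absolute and transport norms.

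## 4 Theoretical Guarantees

### 4.1 Upper bound for an arbitrary norm

**Theorem 1.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$, $\iota=\log(SAHN/\delta)$, and*
$$\Gamma=\min\big\{B^2(D_\sigma+\ell_\sigma^2),\;B\kappa(D+\ell^2)\big\}.$$
*If $N\ge C\iota\,(B^2+H^2\Gamma/\varepsilon^2)$, the plug-in policy is $\varepsilon$-optimal with probability at least $1-\delta$.*

### 4.2 Lower bounds for an arbitrary norm

**Theorem 2 (Distortion).** *The following hold for all $\gamma\in[1/2,1)$ and $\varepsilon\le H/2000$.*

*(a) Every norm has a radius $\sigma$, depending only on the norm, at which*
$$N^\star\ge cH^2\min\{H^2,\kappa\}/\varepsilon^2 .$$

*(b) For an absolute or transport norm and every $\sigma\le1/(8\kappa)$,*
$$N^\star\ge c\,\kappa\sigma H^2B^2/\varepsilon^2 .$$

**Theorem 3 (Bias).** *Fix any norm and any radius with $D_\sigma\ge C\ell_\sigma^2L^9$. For every $\gamma\in[1/2,1)$, there is an $\varepsilon\in[H/(100S),H/100]$ at which*
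$$N^\star\ge\frac{cH^2D_\sigma}{L^9\varepsilon^2}.$$

Theorem 3 comes from a statement that does not involve MDPs.

**Definition 2.** A function $F$ on $\Delta$ is *$(\tau,N)$-hard* if there are a level $v\in[\tau,2]$ and random distributions $P^+,P^-$ such that:

1. Each of the events $|F(P^+)-v|\le\tau/100$ and $F(P^-)\le v-\tau$ has probability at least $0.95$.
2. The marginal laws of $N$ draws from $P^+$ and of $N$ draws from $P^-$ are within total variation $1/10$.

**Proposition 1.** *Let $F:\Delta\to[0,1]$ be convex and $M$-Lipschitz in TV, with $M\ge1$. Suppose $D(F)\ge CM^2L^9$. Then there is a $\tau\in[1/S,1]$ such that $F$ is $(\tau,N)$-hard for every $N\le cD(F)/(L^9\tau^2)$.*

By McDiarmid's inequality, the plug-in estimator attains any accuracy $\tau$ with $O((D(F)+M^2)/\tau^2)$ samples. Under the hypothesis of Proposition 1, no estimator improves the numerator by more than a factor $O(L^9)$ simultaneously for all $\tau$.

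### 4.3 The characterization

**Theorem 4.** *Let $K=\max\{\kappa,D\}$.*

*(i) For all $\sigma,\gamma$ and $\varepsilon\le1$, the guarantee of Theorem 1 holds when $N\ge C\iota K^3H^2B/\varepsilon^2$.*

*(ii) There are $\sigma,\gamma$ and $\varepsilon\le1$, with $H/\varepsilon\le C\max\{S,\kappa\}$, at which $N^\star\ge cK^{1/4}L^{-9}H^3/\varepsilon^2$.*

*For absolute and transport norms, $K^3$ can be replaced by $K^2$ and $K^{1/4}$ by $K$.*

*Consequently, for a sequence of norms indexed by $S$, the following are equivalent. Here $\widetilde O$ hides a fixed power of $\log(SAH/\varepsilon)$.*

1. *$N^\star=\widetilde O(H^3/\varepsilon^2)$, uniformly in $S,A,\sigma,\gamma$ and $\varepsilon\le1$.*
2. *Both $\kappa$ and $D$ are bounded by a polynomial in $\log S$.*
3. *The plug-in method needs only $\widetilde O(H^2\min\{H,1/\sigma\}/\varepsilon^2)$ samples per pair, uniformly in the same parameters.*

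**Corollary 1.**

*(a) A transport norm has $\kappa=\max d/\min_{s\ne t}d(s,t)$ and $D\le C$, so its price is $\kappa$. If $1-\gamma\le\sigma\le1/(8\kappa)$ and $\varepsilon\le10^{-3}$, then $N^\star=\widetilde\Theta(\kappa H^2/(\sigma\varepsilon^2))$.*

*(b) Every weighted $L_p$ norm with $1<p\le\infty$ has $K\ge c_pS/L$, where $c_p>0$ depends only on $p$.*

*(c) Every Hilbert norm has $\kappa\ge\sqrt{\lfloor S/2\rfloor}$ and $D_\sigma\le\sigma^{-2}$.*

*(d) If $4\mid S$ and $S\ge40$, the norm $\frac12\sum_j\max\{|y_{2j-1}|,|y_{2j}|\}$ has $\kappa=2$ and $D\ge cS$.*

• **Optimality of the plug-in constant.** If $\sigma$ is bounded below, then $B$ and $\ell_\sigma$ are bounded, and Theorem 1 gives $\widetilde O(H^2(1+D_\sigma)/\varepsilon^2)$ for every norm. Either $D_\sigma$ is polylogarithmic, or Theorem 3 shows that no algorithm improves this bound for all $\varepsilon$ by more than logarithmic factors.

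• **Comparison with prior work.** Take the unweighted $L_p$ norm with $2\le p<\infty$ and even $S$, for which $\kappa=(S/2)^{1-1/p}$. With $H=2\kappa$ and $\sigma=1/(4H)$, Theorem 2(b) gives $N^\star\ge cH^4/\varepsilon^2$ for all small $\varepsilon$.

This contradicts the $\widetilde O(H^3/\varepsilon^2)$ bound in Theorem 1 of Clavier et al. [2024], even under its small-$\varepsilon$ condition. It also contradicts the small-radius bound of Clavier et al. [2023]. Equation (69) of the former paper treats the $L_1$ radius of the uncertainty set as being of order $\sigma$, whereas it can be of order $\kappa\sigma$. The TV results of Shi et al. [2023] are unaffected.

## 5 Conclusion

Under uniform sampling, $sa$-rectangular robustness is statistically free exactly for norms that are close to TV and have small one-step bias, up to polylogarithmic factors.

Three questions remain open. For a general norm we determine the price only up to a polynomial. Theorem 3 concerns one accuracy selected by the norm and radius, so it does not determine $N^\star$ at every $\varepsilon$. Finally, we do not treat adaptive sampling or $s$-rectangular sets.

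## 6 Other Related Works

**Robust RL.** Robustness is known to increase sample complexity for particular divergences, including $\chi^2$ [Shi et al., 2023] and KL [Wang et al., 2026]. Yang et al. [2026] find a quadratic span term for average-reward problems, similar in form to Theorem 2(b). Xu et al. [2023] give upper bounds for Wasserstein sets.

Our upper bound uses the total-variance argument of Azar et al. [2013], the leave-one-out argument of Agarwal et al. [2020], and the span bound of Shi et al. [2023]. Placing a transition probability just above what the adversary can remove is also an idea of Shi et al. [2023].

**Functional estimation.** Moment matching and Poissonization are established lower-bound tools [Lepski et al., 1999, Valiant, 2011, Jiao et al., 2015, Wu and Yang, 2016]. Those works treat explicit or symmetric functionals. The new step in Proposition 1 is to locate a hard pair of priors from convexity and plug-in bias alone.

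## 7 Preliminaries

A zero-sum vector $y$ with $\mathrm{TV}(y)=1$ is a convex combination of the vectors $e_s-e_t$. Hence
$$\|y\|\le\mathrm{TV}(y)\le\kappa\|y\|\qquad\text{for zero-sum }y .$$
The function $F_V$ is convex because its constraint is jointly convex in $(P,Q)$. It is 1-Lipschitz in $V$ for the sup norm, and $F_{\alpha V+\beta}=\alpha F_V+\beta$ for $\alpha\ge0$. For radii above one it is constant.

**Lemma 1.**

*(a) $|F_V(P)-F_V(P')|\le\min\{\kappa,1/\sigma\}\,\mathrm{sp}(V)\,\|P-P'\|$.*

*(b) Absolute and transport norms have $\ell=1$. Transport norms have $D\le C$.*

*(c) Every robust value function has span at most $B$.*

*Proof.* (a) Let $Q\in\mathcal U(P)$ and $h=\|P-P'\|$. Then $\|Q-P'\|\le\sigma+h$, so $Q'=(\sigma Q+hP')/(\sigma+h)$ lies in $\mathcal U(P')$. Moreover,
$$\mathrm{TV}(Q'-Q)=\frac{h\,\mathrm{TV}(Q-P')}{\sigma+h}\le h\min\{\kappa,1/\sigma\}.$$

(b) Lagrange duality gives [Clavier et al., 2024, Eq. (43)]
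$$F_V(P)=\sup_{W\le V,\ \omega\in\mathbb R}\{PW-\sigma\|W-\omega\mathbf 1\|_*\}.$$
The dual of an absolute norm is monotone in the absolute values of the coordinates. Replacing $W$ and $\omega$ by their maxima with $\min V$ therefore does not lower the objective. We may thus restrict to $\mathrm{sp}(W)\le\mathrm{sp}(V)$, which gives $\ell=1$.

For a transport norm [Blanchet and Murthy, 2019],
$$F_V(P)=\sup_{\lambda\ge0}\{PV_\lambda-\lambda\sigma\},\qquad V_\lambda(s)=\min_t\{V(t)+\lambda d(s,t)\}.$$
Again $\mathrm{sp}(V_\lambda)\le\mathrm{sp}(V)$. For $V\in[0,1]^S$, write $V_\lambda(s)=\mathbb P(U\le V_\lambda(s))$ with $U$ uniform on $[0,1]$. The sets $\{(s,u):u\le V_\lambda(s)\}$ are nested in $\lambda$. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\mathbb E\sup_\lambda(\widehat P_N-P)V_\lambda\le C/\sqrt N$, which bounds the bias.

(c) If $z$ minimizes $V$, then $(1-\sigma)P+\sigma e_z\in\mathcal U(P)$. Thus
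$$\max V\le1+\gamma(1-\sigma)\max V+\gamma\sigma\min V .$$
Since $V\ge0$, this gives $\mathrm{sp}(V)\le1/(1-\gamma+\gamma\sigma)\le B$. ∎

**Lemma 2.** *Let $F$ be convex and $M$-Lipschitz in TV on $\Delta$. For each $P$ there is a vector $g$ with $\mathrm{sp}(g)\le M$, $Pg=F(P)$, and $P'g\le F(P')$ for all $P'\in\Delta$.*

*Proof.* At a relative interior point, take a supporting affine function and write it as $P'\mapsto P'g$. Moving in the directions $e_s-e_t$ shows that $\mathrm{sp}(g)\le M$. At a boundary point, take a limit of such vectors. ∎

## 8 Proof of Theorem 1

Write $\mathrm{sd}_Q(V)=\sqrt{\mathrm{Var}_Q(V)}$. Note that $\Gamma\ge B\ge1$.

**Lemma 3.** *Fix $P$ and $V$ with $\mathrm{sp}(V)\le3B$. Let $\iota\ge1$ and $N\ge CB^2\iota$. With probability at least $1-e^{-\iota}$, every $Q\in\mathcal U(P)\cup\mathcal U(\widehat P_N)$ satisfies*
$$|F_V(\widehat P_N)-F_V(P)|\le C\sqrt{\iota/N}\,\big(\mathrm{sd}_Q(V)+\sqrt\Gamma\big).\tag{1}$$

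*Proof.* Write $\widehat P=\widehat P_N$. The definition of $D_\sigma$ and McDiarmid's inequality bound the left side by $CB\sqrt{(D_\sigma+\ell_\sigma^2)\iota/N}$. This handles the first term in $\Gamma$.

For the second term, put
$$\rho=\min\{1,\kappa/B\},\qquad\Lambda=D+\ell^2,\qquad G^\sigma(P)=PV-F^\sigma_V(P).$$
Every feasible perturbation has TV at most $\rho$, so $0\le G^\sigma\le3\rho B$. Also $\rho N\ge C\iota$. We claim that, with the required probability,
$$|G^\sigma(\widehat P)-G^\sigma(P)|\le CB\sqrt{\rho\Lambda\iota/N}.\tag{2}$$

*Upper deviation.* Take $g$ from Lemma 2 for $F_V$ at $P$, and put $u=V-g$. Since $g(s)\le F_V(e_s)\le V(s)$, we have $u\ge0$. Also $Pu=G^\sigma(P)$ and $\max u\le Pu+\mathrm{sp}(u)\le C\ell B$. Hence $\mathrm{Var}_P(u)\le C\ell\rho B^2$. Since $G^\sigma(\widehat P)\le\widehat Pu$, Bernstein's inequality gives this half of (2).

*Lower deviation.* Let $P+y$ attain $F_V(P)$. The negative part $y_-$ is at most $P$ and has mass at most $\rho$. We can therefore write $P=\rho P_1+(1-\rho)P_2$ with $\rho P_1\ge y_-$.

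Generate the sample from this mixture. Let $\theta N$ draws come from $P_1$, with empirical distribution $\widehat P_1$. Bernstein's inequality gives $|\theta-\rho|\le C\sqrt{\rho\iota/N}\le\rho/2$. Perturbing only these draws shows that
$$G^\sigma(\widehat P)\ge\theta\,G^{\sigma/\theta}(\widehat P_1).$$
Conditionally on $\theta$, the definition of $D$ and McDiarmid's inequality give
$$G^{\sigma/\theta}(\widehat P_1)\ge G^{\sigma/\theta}(P_1)-CB\sqrt{\Lambda\iota/(\theta N)}.$$
The perturbation $y/\max\{\theta,\rho\}$ is feasible at $P_1$ with radius $\sigma/\theta$. Hence
$$\theta\,G^{\sigma/\theta}(P_1)\ge\min\{1,\theta/\rho\}\,G^\sigma(P)\ge G^\sigma(P)-3B|\theta-\rho| .$$
These inequalities complete the proof of (2).

*The linear part.* Bernstein's inequality gives $|(\widehat P-P)V|\le C\sqrt{\iota/N}\,(\mathrm{sd}_P(V)+1)$. Concentration of the sample standard deviation [Maurer and Pontil, 2009] gives $\mathrm{sd}_P(V)\le C\,\mathrm{sd}_{\widehat P}(V)+CB\sqrt{\iota/N}$. Finally, $Q\in\mathcal U(P')$ implies
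$$\mathrm{Var}_{P'}(V)\le P'(V-QV)^2\le\mathrm{Var}_Q(V)+9\rho B^2 .$$
Combining these bounds with (2) and $\rho B^2\le\kappa B$ proves (1). ∎

**Step 1: removing the dependence on the data.** Let $\widehat V$ be the optimal empirical value. Let $V^{s,u}$ be the fixed point of the empirical Bellman operator with coordinate $s$ frozen at $u$. This vector is independent of the samples from state $s$. It is 1-Lipschitz in $u$ and equals $\widehat V$ when $u=\widehat V(s)$.

At every pair $(s,a)$, apply Lemma 3 to $V^\star$ and to each $V^{s,u}$ of span at most $3B$, with $u$ in a $1/N$-grid of $[0,H]$. By a union bound and Lemma 1(c), with probability at least $1-\delta$, inequality (1) holds at every pair for both $V^\star$ and $\widehat V$. The rounding error $O(1/N)$ is absorbed in the constant. Our assumption on $N$ makes the right side of (1) at most one for these two vectors.

**Step 2: accumulating the errors.** Let $Q$ be a stochastic matrix and $r\in[0,1]^S$. Suppose $U\ge0$, $\mathrm{sp}(U)\le B$, and
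$$U\le r+\gamma QU+e,\qquad e=\alpha\big(\mathrm{sd}_Q(U)+\sqrt\Gamma\big)\le1 .$$
Put $W=U-\min U$. Then $W-QW\le2$, so $(QW)^2\ge W^2-4B$ entrywise. Since $(1-\gamma)B^2\le B$,
$$\mathrm{Var}_Q(U)\le\gamma QW^2-W^2+5B .$$
Thus $(I-\gamma Q)^{-1}\mathrm{Var}_Q(U)\le5HB$, and Jensen's inequality gives
$$U-(I-\gamma Q)^{-1}r\le\alpha H\big(\sqrt{5B}+\sqrt\Gamma\big)\le4\alpha H\sqrt\Gamma.\tag{3}$$

**Step 3: summing up.** Take $\alpha=C\sqrt{\iota/N}$. First let $U=V^\star$, and let $Q$ be the worst empirical kernel for a deterministic optimal policy. By (1), Step 2 applies and gives $V^\star\le\widehat V+4\alpha H\sqrt\Gamma$.

Next let $U=\widehat V$, and let $Q$ be the worst true kernel for $\widehat\pi$. Step 2 gives $\widehat V\le V^{\widehat\pi}+4\alpha H\sqrt\Gamma$. The total error $8\alpha H\sqrt\Gamma$ is at most $\varepsilon$. ∎

## 9 Proof of Theorem 2

### 9.1 Construction of the hard instances

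The following lemma is used for both lower bounds.

**Lemma 4.** *Let $0\le V\le H$ and $V(z)=0$. Suppose $F_V(e_t)\ge\max V-1$ for some state $t$. If $F_V$ is $(\tau,N)$-hard, then $N^\star(\sigma,\gamma,H\tau/100)>N$.*

*Proof.* We use rewards in $[-2,2]$. Rescaling them to $[0,1]$ divides all losses by four.

*The instance.* At each $s\ne z$, all actions share a row $P_s$ with $F_V(P_s)=(V(s)-1)_+$. Take $P_s=e_z$ if $V(s)\le1$. Otherwise such a row exists on the segment $[e_z,e_t]$ by continuity. The reward is $V(s)-\gamma(V(s)-1)_+\in[0,2]$, so $V$ satisfies the Bellman equation at $s$.

At $z$, actions 1 and 2 have reward $-\gamma v$. Their rows are independent copies of $P^+$ and $P^-$, in a uniformly random order. Any other action has row $e_z$ and reward $-2$.

*The loss.* Suppose both events in Definition 2 occur. The action with row $P^+$ has Bellman residual at most $\gamma\tau/100$ in absolute value, so $V^\star(z)\ge-\gamma H\tau/100$. Every other action at $z$ has residual at most $-\gamma\tau$.

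Let $\pi$ give the $P^+$ action probability at most $1/2$. Its mean residual at $z$ is at most $-0.49\gamma\tau$. Let $Q$ be its transition matrix when the adversary minimizes against $V$, choosing $e_z$ whenever the nominal row is $e_z$.

Put $\phi=V+\mathbf 1_{\{s\ne z\}}$. Then $Q\phi\le\phi-1$ off $z$, and $(Q\phi)(z)\le4$. Therefore
$$(I-\gamma Q)\phi\ge\mathbf 1-5\cdot\mathbf 1_{\{z\}} .$$
Since $\phi(z)=0$, the discounted number of visits to $z$, starting from $z$, is at least $H/5$. It follows that $V^\pi(z)\le-0.098\gamma H\tau$. After rescaling, the loss is at least $0.022\gamma H\tau>H\tau/100$.

*Testing.* The data laws under the two orders are within total variation $0.2$. Any learner therefore gives the $P^+$ action probability at most $1/2$ with probability at least $0.4$. Excluding the two exceptional events leaves a failure probability of at least $0.3>1/8$. ∎

### 9.2 Establishing the lower bound

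**Step 1: a sufficient condition.** Let $W\in[0,1]^S$ and $\mu\in\Delta$ satisfy $W(z)=\mu(z)=0$. Put $P_\theta=\theta\mu+(1-\theta)e_z$. Suppose that for some $b\in[1,H]$, $\theta_0\in(0,1/8]$, $\zeta\in[0,1/b]$ and state $t$,
$$F_W(e_t)\ge1-1/b,\qquad F_W(P_\theta)=\theta-\theta_0+\zeta\quad\text{for }\theta\in[\theta_0,1/2].\tag{4}$$

Take $V=bW$, $\tau=100\varepsilon/H\le1/20$, $P^-=P_{\theta_0}$ and $P^+=P_{\theta_0+\tau/b}$. Then $\mathrm{KL}(P^+\|P^-)\le2\tau^2/(b^2\theta_0)$. By Pinsker's inequality, $F_V$ is $(\tau,N)$-hard at level $b\zeta+\tau$ whenever $N\le\theta_0b^2/(100\tau^2)$. Lemma 4 gives
$$N^\star\ge c\,\theta_0b^2H^2/\varepsilon^2.\tag{5}$$

**Step 2: the extremal direction.** Choose $\mu,\nu\in\Delta$ with disjoint supports and $\|\mu-\nu\|=1/\kappa$. Let $Z=\operatorname{supp}\nu$, $z\in Z$, and $W=\mathbf 1-\mathbf 1_Z$.

For $\sigma\le1/(8\kappa)$, the adversary can move mass at most $\kappa\sigma$, and the perturbation $\kappa\sigma(\nu-\mu)$ achieves this. The second part of (4) therefore holds with $\theta_0=\kappa\sigma$ and $\zeta=0$.

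Suppose some $e_x$ is at distance at least $a$ from $\Delta(Z)$, the set of distributions on $Z$. Separation gives a vector $f$ of dual norm one with $f(x)\ge a+\max_Zf$. Let $t$ maximize $f$. Every $Q\in\mathcal U(e_t)$ satisfies
$$\sigma\ge f(t)-Qf\ge aQ(Z).$$
The first part of (4) then holds whenever $b\le a/\sigma$.

**Step 3: proof of (b).** For an absolute norm, choose $x$ with $\|e_x\|\ge1/2$. Exchanging $\mu$ and $\nu$ if needed, assume $x\notin Z$. Then $e_x$ is at distance at least $1/2$ from $\Delta(Z)$.

For a transport norm, take $\mu$ and $\nu$ to be point masses on a closest pair of states. Some state is then at distance at least $1/2$ from $z$.

In both cases, apply (5) with $a=1/2$ and $b=B/2$.

**Step 4: proof of (a).** If $\kappa\le64$, use Step 2 with $\sigma=1/(8\kappa)$ and $b=1$, for which the first part of (4) is trivial. Otherwise put $a=\kappa^{-1/2}<1/8$ and $b=\min\{H,1/a\}$.

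A norming functional of a diameter of $\Delta$, shifted by a constant, gives a vector $f$ with $\min f=0$, $\max f=1$, and $|yf|\le\|y\|$ for zero-sum $y$. Let $f(x)=0$. Exchanging $\mu$ and $\nu$ if needed, assume $x\notin Z$. If $e_x$ is at distance at least $a$ from $\Delta(Z)$, then Step 2 with $\sigma=1/(8\kappa)$ and (5) finish the proof.

Otherwise, $\|\nu'-e_x\|<a$ for some $\nu'\in\Delta(Z)$. Then $\nu'f<a$, so $f(x')<a$ for some $x'\in Z$. Define
$$\mathcal Y_\sigma=\Big\{y:\ \sum_sy(s)=0,\ \ \|y\|\le\sigma,\ \ y\ge0\text{ off }\{x,x'\}\Big\}.$$
Choose $\sigma$ so that the maximum of $\max\{-y(x),-y(x')\}$ over $\mathcal Y_\sigma$ equals $1/8$. The vector $(\nu'-e_x)/8$ shows that $\sigma\le a/8$. Relabel $\{x,x'\}$ as $\{u,z\}$ so that the maximum is attained at coordinate $u$.

Put $\tilde f=(f-a)_+/(1-a)$. This vector is at most $f$ and vanishes at $u$ and $z$. For $y\in\mathcal Y_\sigma$,
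$$0\le y\tilde f\le y_+f\le\sigma+y_-f\le a/8+a/4=3a/8 .$$
Let $W=\mathbf 1_{\{u\}}+\tilde f$, and let $y^\circ$ minimize $yW$ over $\mathcal Y_\sigma$. Then
$$\theta_0:=-y^\circ(u)\in[1/8-3a/8,\,1/8]\subset[1/16,1/8],\qquad\zeta:=y^\circ\tilde f\in[0,a].$$

Now take $\mu=e_u$. Every feasible perturbation of $P_\theta$ belongs to $\mathcal Y_\sigma$, and $y^\circ$ is feasible for $\theta\in[\theta_0,1/2]$. This proves the second part of (4).

If $f(t)=1$, the inequality $W\ge(f-a)/(1-a)$ gives
$$F_W(e_t)\ge1-\frac{\sigma}{1-a}\ge1-a\ge1-\frac1b .$$
This is the first part of (4), and (5) completes the proof. ∎

## 10 Proof of Proposition 1 and Theorem 3

If sampling noise were Gaussian, convexity would make $\sqrt N$ times the bias nonincreasing in $N$. This quantity is small at $N=1$, so a large bias index forces an increase at some scale. At that scale, $F$ separates two noises with the same covariance. We then modify the two noises slightly so that samples cannot separate them.

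**Setup.** Extend $F$ to $\mathbb R^S$ by
$$F(x)=\max\{xg:\ g\in[-M,1]^S,\ Pg\le F(P)\text{ for all }P\in\Delta\}.$$
By Lemma 2, this agrees with $F$ on $\Delta$. The extension is convex, positively homogeneous, and $M$-Lipschitz in $L_1$.

For $x\ge0$, let $\xi_\lambda(x)=\mathrm{Poi}(\lambda x)/\lambda-x$, with independent coordinates. For $t\in\{1/2,1\}$, define
$$\psi_t(\lambda,P)=\frac{\sqrt\lambda}{t}\Big(\mathbb EF\big(P+t\xi_\lambda(P)\big)-F(P)\Big),\qquad d_t=\sup_{\lambda>0,\,P\in\Delta}\psi_t(\lambda,P).$$
Since $\mathbb E\|\xi_\lambda(P)\|_1\le\min\{2,\sqrt{S/\lambda}\}$, we have
$$0\le\psi_t(\lambda,P)\le M\min\{2\sqrt\lambda,\sqrt S\}.\tag{6}$$
Coupling samples of sizes $N$ and $\mathrm{Poi}(N)$ gives $\sqrt{D(F)}\le d_1+M$. Write $d=d_{1/2}$.

**Step 1: restricting to $\lambda\le S^2$.** The mean central limit theorem [Esseen, 1958] states that a centered i.i.d. sum with summand $X$ is within 1-Wasserstein distance $C\,\mathbb E|X|^3/\mathbb EX^2$ of the Gaussian with the same variance. By infinite divisibility, $\mathrm{Poi}(m)-m$ is therefore within distance $C$ of $\mathcal N(0,m)$ for every $m$.

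Let $Z$ have independent coordinates $\mathcal N(0,P(s))$. Then $\psi_t(\lambda,P)$ is within $CMS/\sqrt\lambda$ of
$$\frac{\mathbb EF(P+hZ)-F(P)}h,\qquad h=t/\sqrt\lambda .$$
By convexity, this ratio is nondecreasing in $h$. Hence
$$\psi_t(\lambda,P)\le\psi_t(S^2,P)+CM\qquad\text{for }\lambda\ge S^2.\tag{7}$$

**Step 2: passing to half-strength noise.** This step leaves room to add more noise while keeping all coordinates nonnegative. Fix $\lambda\le S^2$. Set $X_0=P$ and $X_{j+1}=X_j+\xi_\lambda(2^{-j-1}P)$, with independent increments. Then $X_j\ge2^{-j}P$, and $X_\infty$ has the law of $P+\xi_\lambda(P)$.

Given $X_j$, the noise $\xi_\lambda(X_j/2)$ has the law of the next increment plus an independent centered term. It also has the law of $\frac12\xi_{\lambda/2}(X_j)$. Jensen's inequality and homogeneity give
$$\mathbb E[F(X_{j+1})\mid X_j]-F(X_j)\le d\sqrt{\|X_j\|_1/(2\lambda)} .$$
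Moreover, $\mathbb E\|X_j\|_1=1$ and $\mathbb E\|X_\infty-X_L\|_1\le2^{1-L}\le\lambda^{-1/2}$. Summing over $j<L$ gives $\psi_1(\lambda,P)\le Ld+M$. By (7) and the hypothesis on $D(F)$,
$$d\ge\sqrt{D(F)}/(2L).\tag{8}$$
In particular, $d/(ML)$ exceeds any prescribed absolute constant if the constant in the hypothesis is large enough.

**Step 3: finding a scale.** By (7), there are $P$ and $\lambda_1\le S^2$ such that $\psi=\psi_{1/2}(\cdot,P)$ satisfies $\psi(\lambda_1)\ge3d/4$. By (6), $\psi(\lambda)\le d/4$ for $\lambda\le1$. At most $L$ divisions by four take $\lambda_1$ below one. Hence some $\lambda\in(1,S^2]$ satisfies
$$\psi(\lambda)-\psi(\lambda/4)\ge d/(2L).\tag{9}$$
Fix this $P$ and $\lambda$.

**Step 4: constructing the priors.** For $m\ge1$ and $w>0$, let
$$Y(m,w)=\frac{w}{2m}\,\xi_{w\lambda/m^2}(P).$$
This noise has jumps of size $m/(2\lambda)$ and variance $wP(s)/(4\lambda)$ at coordinate $s$.

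Put $R=64L^5$ and $\eta=2L^2/R=1/(32L^3)$. Markov's polynomial inequality gives
$$|p(2)-p(1)|\le\eta\max_{[1,1+R]}|p|\qquad\text{whenever }\deg p<L .$$
By the Hahn–Banach and Carathéodory theorems, there is a signed measure $\omega$ on $[1,1+R]$ with at most $L+1$ atoms and total absolute mass at most $\eta$, such that $\int p\,d\omega=p(2)-p(1)$ for these polynomials. The positive measures
$$\nu^+=\delta_1+\omega_+,\qquad\nu^-=\delta_2+\omega_-$$
therefore have equal moments of orders $0,\dots,L-1$.

Define $X^\pm=P+\sum Y(m,w)$, with one independent term for each atom $w\delta_m$ in these decompositions. The coefficients $w/(2m)$ sum to less than one, so $X^\pm$ is nonnegative and nonzero. Set $P^\pm=X^\pm/\|X^\pm\|_1$.

**Step 5: separating the values.** Since $Y(1,1)=\frac12\xi_\lambda(P)$, Jensen's inequality gives
$$\mathbb EF(X^+)-F(P)\ge\frac{\psi(\lambda)}{2\sqrt\lambda}.$$
The vector $X^-$ is a convex combination of $P$ and the vectors $P+\frac12\xi_{w\lambda/m^2}(P)$. The latter have weights $w/m$, which sum to at most $1/2+\eta$. By convexity and Cauchy–Schwarz,
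$$\mathbb EF(X^-)-F(P)\le\sum\frac{\sqrt w\,\psi(w\lambda/m^2)}{2\sqrt\lambda}\le\frac{\psi(\lambda/4)+d\sqrt{(L+1)\eta}}{2\sqrt\lambda}.$$
Since $\sqrt{(L+1)\eta}\le1/(4L)$, inequality (9) yields
$$\mathbb EF(X^+)-\mathbb EF(X^-)\ge2\tau,\qquad\tau:=\frac d{16L\sqrt\lambda}.$$

The coordinates of $X^\pm$ are independent, and their variances sum to at most $1/\lambda$. The Efron–Stein inequality gives $\mathrm{Var}\,F(X^\pm)\le M^2/\lambda$. By homogeneity, $|F(P^\pm)-F(X^\pm)|\le\big|\|X^\pm\|_1-1\big|$. Since $\tau\sqrt\lambda/M$ is large, Chebyshev's inequality shows that each of the events
$$|F(P^\pm)-\mathbb EF(X^\pm)|\le\tau/100$$
has probability at least $0.95$.

This gives condition 1 of Definition 2 with $v=\mathbb EF(X^+)$. Since $0\le F(X^\pm)\le\|X^\pm\|_1$, we have $2\tau\le v\le1$. Also $\tau\ge\lambda^{-1/2}\ge1/S$.

**Step 6: indistinguishability.** Put $n=\lambda/(2+2R)$. Suppose first that we observe the counts $\mathrm{Poi}(nX^\pm)$. A jump of size $m/(2\lambda)$ produces a Poisson number of observations with mean $u_m=nm/(2\lambda)\le1/4$.

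By Poisson thinning, the count at $s$ has the law of $\sum_{k\ge1}kT_{s,k}$, where the $T_{s,k}\sim\mathrm{Poi}(P(s)\theta_k^\pm)$ are independent and
$$\theta^\pm_k=\frac{n^2}{4\lambda}\int\frac{e^{-u_m}u_m^{k-2}}{k!}\,d\nu^\pm(m)\quad(k\ge2),\qquad\sum_{k\ge1}k\theta_k^\pm=n .$$
The deterministic part of $X^\pm$ is included in $\theta_1^\pm$.

Expand the exponential. Terms of degree less than $L$ in $m$ cancel in $\theta_k^+-\theta_k^-$. The remaining terms of the integrand have absolute sum at most $e\,4^{-L}/k!$, and $\nu^++\nu^-$ has mass at most three. Poisson laws with means $\alpha$ and $\beta$ are within total variation $|\alpha-\beta|$. The two laws of the counts are therefore within
$$\sum_{k\ge1}|\theta_k^+-\theta_k^-|\le\sum_{k\ge2}(k+1)|\theta_k^+-\theta_k^-|\le\frac{5n^2}{\lambda}4^{-L}\le5S^24^{-L}<0.01 .$$

By (8),
$$n\tau^2=\frac{d^2}{512L^2(1+R)}\ge\frac{cD(F)}{L^9}.$$
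In particular, $n$ exceeds a large constant. The total count has mean $n$ and variance at most $2n$, so it is at least $n/2$ with probability at least $0.98$.

Given $X^\pm$ and the total count, the observations in random order are independent draws from $P^\pm$. For $N\le n/2$, the laws of $N$ draws are thus within $0.01+2(0.02)<1/10$. This proves Proposition 1. ∎

**Proof of Theorem 3.** Choose $V\in[0,1]^S$ with $\min V=0$ and $D(F_V)\ge D_\sigma/2$. Apply Proposition 1 with $M=\ell_\sigma$, and then Lemma 4. The condition on $t$ in that lemma holds because $\max V\le1$. ∎

## 11 Proof of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Part (i) follows from Theorem 1, using $\ell\le\kappa$ in general and $\ell=1$ for absolute and transport norms.

For (ii), Theorem 2(a) with $H=\max\{2,\sqrt\kappa\}$ and $\varepsilon=10^{-3}$ gives a factor $c\sqrt\kappa$ over $H^3/\varepsilon^2$. For absolute and transport norms, Theorem 2(b) with $H=2\kappa$, $\sigma=1/(8\kappa)$ and the same $\varepsilon$ gives a factor $c\kappa$.

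If $D\ge C\ell^2L^9$, choose a radius with $D_\sigma\ge D/2$. Theorem 3 with $H=2$ then gives a factor $cD/L^9$. Otherwise $D\le C\kappa^2L^9$ in general, and $D\le CL^9$ when $\ell=1$. In each case, the best available factor proves (ii).

Finally, $2\Rightarrow3$ follows from (i), and $3\Rightarrow1$ is immediate. If 1 holds, then (ii) with $A=2$ bounds $K^{1/4}$ by a fixed polynomial in $\log(SK)$. This implies 2. ∎

**Proof of Corollary 1.** (a) Moving unit mass costs at least the smallest distance, with equality for a closest pair. This gives $\kappa$. The rest follows from Lemma 1(b) and Theorems 1 and 2(b). A weighted $L_1$ norm is the case $d(s,t)=w_s+w_t$ for $s\ne t$.

(b) Write the norm as $\|(w_sy_s)_s\|_p$ with $w_1\le\dots\le w_S$, and let $1/p+1/q=1$. Since $K\ge1$, we may assume that $S$ is large in terms of $p$. We may also assume $\kappa\le S$.

Since $\kappa\ge w_S/(2w_2)$, some $2k$ weights lie in one interval $[w,2w]$, where $k\ge cS/L$. Let $\mu$ and $\nu$ be uniform on two halves of these states. Take $\sigma=\|\mu-\nu\|\le4wk^{-1/q}$ and $V=\mathbf 1-\mathbf 1_{\operatorname{supp}\nu}$. Then $F_V(\mu)=0$.

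By Hölder's inequality, removing mass $m$ from at most $N$ of these states costs at least $wmN^{-1/q}$. For $N=\lfloor8^{-q}k\rfloor$, this forces $F_V(\widehat\mu_N)\ge1/2$. Hence $D\ge N/4$.

(c) Let $k=\lfloor S/2\rfloor$. With independent random signs, $y=\sum_{j\le k}\pm(e_{2j-1}-e_{2j})$ has $\mathrm{TV}(y)=k$ and $\mathbb E\|y\|^2\le k$. Thus $\kappa\ge\sqrt k$. The bound on $D_\sigma$ follows from Lemma 1(a) and $\mathbb E\|\widehat P_N-P\|^2\le1/N$.

(d) The norm lies between $\mathrm{TV}/2$ and $\mathrm{TV}$, and both bounds are attained on differences of distributions. So $\kappa=2$.

Let $J$ be the union of $k=S/4$ coordinate pairs. Take $P$ uniform on $J$, $V=\mathbf 1_J$, and $\sigma=1/2$. Then $F_V(P)=0$. Draw $N=\lfloor k/10\rfloor$ samples, and let $\varphi$ be the fraction that share their pair with another sample. Then $\mathbb E\varphi\le1/10$.

Moving net mass $m$ out of $J$ costs at least $(m-\varphi)/2$ inside $J$ and $m/4$ outside it. Hence $m\le2(1+\varphi)/3$. It follows that $\mathbb EF_V(\widehat P_N)\ge1/4$, and so $D\ge N/16$. ∎
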